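\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\rk}{{\rm rk}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Aut}{{\rm Aut}}
\newcommand{\End}{{\rm End}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\fe}{\varphi}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ot}{\otimes}
\newcommand{\ddd}{\delta^{\otimes3}}

\begin{document}

\title{Algorithms with Strassen's symmetries approach the exponent of
matrix multiplication in characteristic zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burichenko proved that the Strassen algorithm has automorphism group
$G\times S_3$ with $G=S_3$. The group $G$ is an irreducible matrix group
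acting by conjugation, and the algorithm consists of the tensor cube of the
identity matrix and one regular $G$-orbit. We show that this structure is
compatible with every exponent greater than the matrix multiplication
exponent $\omega$. Over any field of characteristic $0$, for every
$\tau>\omega$ and infinitely many $n$, there is an algorithm of this form
that multiplies $n\times n$ matrices with $|G|+1\le n^\tau$ multiplications.
Its full automorphism group is $G\times S_3$, where $G$ is a wreath product
of two symmetric groups. Over the same fields we find the automorphism groups
of all Kronecker powers of the Strassen algorithm, and show that additional
symmetries like those of the extended Strassen algorithm force an exponent of
at least $\log_27$.
\end{abstract}

\paragraph{1. The Strassen algorithm and its automorphisms.}
Throughout, $K$ is a field of characteristic $0$. Let $V$ be a space of
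dimension $n\ge2$ over $K$. Multiplication of $n\times n$ matrices is
encoded by the tensor
$$ T_V=\sum_{i,j,k}e_{ij}\ot e_{jk}\ot e_{ki}\in\End(V)^{\ot3}, $$
which does not depend on the basis. An {\em algorithm} is a finite set $\cA$
of nonzero decomposable tensors $x\ot y\ot z$ with sum $T_V$. Its
{\em length} is $|\cA|$ and its {\em exponent} is $\log_n|\cA|$. The infimum
of the exponents of all algorithms is the exponent $\omega$ of matrix
multiplication over $K$. The tensor $T_{V\ot V'}$ is the Kronecker product of
$T_V$ and $T_{V'}$, so an algorithm $\cA$ has Kronecker powers
$\cA^{\ot j}$, all of the same exponent.

A {\em Segre automorphism} of a tensor product is a permutation of the
factors combined with linear isomorphisms between them (see
\cite[Proposition 1]{Bur14}). The group $\Aut(\cA)$ consists of the Segre
automorphisms of $\End(V)^{\ot3}$ that preserve $\cA$. By
\cite{Groote} (see also \cite[Proposition 5]{Bur22}), the Segre automorphisms
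that fix $T_V$ and preserve each factor are exactly the maps
\begin{equation}\label{f:sandwich}
x\ot y\ot z\mapsto P_1xP_2^{-1}\ot P_2yP_3^{-1}\ot P_3zP_1^{-1},
\qquad P_i\in GL(V).
\end{equation}

We write $\delta$ for the identity operator of any space. A subgroup of
$GL(V)$ will always act on $\End(V)$ by conjugation, and on triples and
tensors by simultaneous conjugation. Let $*$ be an {\em involution} of
$\End(V)$, that is, a linear anti-automorphism of order $2$. Then $s\in S_3$
acts on triples of matrices: it moves the $i$-th entry to the place $s(i)$
and, if $s$ is odd, applies $*$ to all entries. The same rule gives a group
$\Sigma\cong S_3$ of Segre automorphisms, which fixes $T_V$ and $\ddd$.

The Strassen algorithm \cite{Strassen} is $\cS=\{\ddd\}\cup G_0t_0$, where
$n=2$,
$$ t_0=e_{11}\ot(e_{12}+e_{22})\ot(e_{21}-e_{22}),\qquad
G_0=\Big\langle\begin{pmatrix}0&-1\\1&-1\end{pmatrix},
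\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big\rangle\cong S_3 . $$
The main theorem of Burichenko's paper \cite{Bur14} says that
$\Aut(\cS)=G_0\times\Sigma\cong S_3\times S_3$, where $*$ takes a matrix to
its adjugate.

\paragraph{2. Motivation and earlier work.}
On the strength of this theorem, Burichenko proposed to look for fast
algorithms among those with large automorphism groups. Another proof of the
theorem is given in \cite{CILO}. The groups of the Hopcroft and Laderman
algorithms are found in \cite{Bur15}, and those of several other algorithms
of length $23$ for $3\times3$ matrices in \cite{BILR}.

The closest work to ours is that of Grochow and Moore
\cite{GM16}. They proposed to search for decompositions
\begin{equation}\label{f:ansatz}
T_V=\ddd+\kappa\sum_{g\in G}
g\big(a\ot\sigma a\sigma^{-1}\ot\sigma^2a\sigma^{-2}\big),
\end{equation}
where $G\le GL(V)$ is finite and irreducible and $\sigma\in G$ has order $3$.
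(They absorb the scalar $\kappa$ in $a$, and for $n>2$ they take $a$ of rank
one.) For every $n$ they found an algorithm of length $n^3-n+1$ made of
$\ddd$ and one orbit. In \cite[\S4]{GM17} they ask whether there are other
families of highly symmetric algorithms.

The exponents in their family tend to $3$. The powers $\cS^{\ot j}$ keep the
exponent $\log_27$, but the number of their orbits grows. To our knowledge,
no algorithm of the form (\ref{f:ansatz}) with exponent below
$\log_27\approx2.807$ was known. It is therefore natural to ask how much
speed is lost by requiring all the symmetry of $\cS$. We prove that,
in terms of the exponent, nothing is lost.

A result in a similar spirit, concerning only permutations of the factors, is
the equality of asymptotic rank and asymptotic symmetric rank for symmetric
tensors over suitable fields \cite{CFTZ}. Two of our devices are familiar
from the laser method \cite{CW}: sorting the terms of a Kronecker power by
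type, and removing unwanted terms by a random choice. Wreath products appear
in \cite{CKSU} in a different role, as groups in whose group algebra matrix
multiplication is embedded.

\paragraph{3. Algorithms of Strassen type.}
Let $G\le GL(V)$ be a finite absolutely irreducible group containing no
scalars except $\delta$. We say that an algorithm $\cA$ is {\em of Strassen
type with group $G$} if
\begin{itemize}
\item $\cA$ consists of $\ddd$ and one regular $G$-orbit, so that
$|\cA|=|G|+1$;
\item $\Aut(\cA)=G\times\Sigma$, where $\Sigma$ is defined by an involution
commuting with the action of $G$.
\end{itemize}
In these terms, \cite{Bur14} shows that $\cS$ is of Strassen type. Our main
result is the following.

\begin{theorem}\label{th:main}
Over a field $K$ of characteristic $0$, the infimum of the exponents of
algorithms of Strassen type is $\omega$.

More precisely, there is an absolute constant $k_0$ with the following
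property. Suppose that $k\ge k_0$ and that there is an algorithm of length
$r$ for $k\times k$ matrices over $K$. Put $M=r+1$ and $N=6\cdot5^{16M}$.
Then for some $n\ge(k/5)^{MN}$ there is an algorithm $\cA$ of Strassen type
for $n\times n$ matrices, with group $G\cong S_M\wr S_N$, such that
$$ \Aut(\cA)\cong(S_M\wr S_N)\times S_3,\qquad
\log_n|\cA|\le\frac{\log(5^{17}(r+1))}{\log(k/5)}. $$
It has the form {\rm(\ref{f:ansatz})}, with $\kappa\in\mathbb Q$ and with no
restriction on the rank of $a$.
\end{theorem}

Thus every upper bound on $\omega$ carries over to algorithms of Strassen
type. The bound of \cite{ADVXXZ} gives such algorithms with exponent below
$2.372$. The bound $\omega\le9/4$ of the recent preprint \cite{OAI} gives
exponent $9/4+\varepsilon$ over $\mathbb C$. Our proofs use neither bound.
The theorem gives no new estimate for $\omega$ itself, and its matrices are
far too large for practical use.

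For the recursive Strassen algorithm we obtain the following statement. Its
case $j=1$ is Burichenko's theorem.

\begin{theorem}\label{th:powers}
In characteristic $0$, $\Aut(\cS^{\ot j})\cong(S_3\wr S_j)\times S_3$ for all
$j\ge1$.
\end{theorem}

Finally, let $\cA$ contain $\ddd$. Following \cite{Bur14}, consider the
{\em extended algorithm} $\wt\cA=\cA\cup\{-T_V\}$. Its automorphisms are the
Segre automorphisms of the sixfold product $(V\ot V^*)^{\ot3}$ that preserve
it. Burichenko showed that $\wt\cS$ has $72$ automorphisms, twice as many as
$\cS$. This feature cannot be added to Theorem~\ref{th:main}.

\begin{theorem}\label{th:ext}
Let $\cA$ be an algorithm for $n\times n$ matrices that contains $\ddd$. If
$\wt\cA$ has an automorphism outside $\Aut(\cA)$, then $|\cA|\ge n^3-n+1$.
Hence the exponent of $\cA$ is at least $\log_27$, and is strictly greater if
$n>2$.
\end{theorem}

The proof of Theorem~\ref{th:main} goes as follows. In \S\S4 and 5 we turn
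the given algorithm into an $S_M$-invariant decomposition with few orbits,
each generated by a product of weight vectors. In \S6 we pass to the wreath
product and merge the orbits into one. In \S7 we add the symmetries from
$\Sigma$, and in \S8 we show that there are no other automorphisms.
Theorems \ref{th:powers} and \ref{th:ext} are proved in \S8 and \S9.

\paragraph{4. A decomposition with few orbits.}
For a finite group $\Gamma$ put
$\pi_\Gamma=|\Gamma|^{-1}\sum_{g\in\Gamma}g$. We use the standard facts on
irreducible modules of symmetric groups. In particular, they are absolutely
irreducible and defined over $\mathbb Q$.

Fix $m=2^{14}$. Let $L=S_m$, and let $E\le L$ be an elementary abelian group
of order $m$ acting regularly on the $m$ points. Each nonidentity element of
$E$ is a product of $m/2$ disjoint transpositions. The character group
$\wh E$ is written additively, as a $14$-dimensional space over
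$\mathbb F_2$. The normalizer $N_L(E)$ is the affine group, and it induces
all of $GL(\wh E)$. The elements of $\wh E$ are called {\em weights}. They
take the values $\pm1$, so every $KE$-module is a direct sum of weight spaces.

Let $k$, $r$, $M$, $N$ be as in Theorem~\ref{th:main}, with $k$ large. The
first factors of an algorithm span the matrix space, so $r\ge k^2$ and
$M>k^2$. Put $H=S_M$. We may assume $M\ge m$ and regard $L$ as a subgroup of
$H$.

\begin{lemma}\label{l:module}
There is an irreducible $KH$-module $U$, of dimension $d$, such that

(1) $d\ge(k/5)^M$ and $\dim U^E<4d/m$;

(2) $U$ is absolutely irreducible under the alternating group $A_M$;

(3) $T_U$ is a sum of at most $4^M$ tensors of the form
$\pi_H(x\ot y\ot z)$.
\end{lemma}

{\em Proof.} Let $H$ permute the factors of $Y=(K^k)^{\ot M}$, and decompose
$Y$ into irreducible summands. Their number is at most
$$ \dim\End_H(Y)=\binom{M+k^2-1}{M}\le4^M. $$
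So the summands of dimension less than $\frac12(k/4)^M$ have total dimension
less than $k^M/2$. A nonidentity element of $E$ has trace $k^{M-m/2}$ on $Y$,
whence $\dim Y^E\le2k^M/m$. So the summands $X$ with
$\dim X^E\ge4\dim X/m$ have total dimension at most $k^M/2$. Take a summand
$U$ of neither kind. It satisfies (1).

By Schur--Weyl duality, the Young diagram of $U$ has at most $k$ rows. As
$M>k^2$, it has more than $k$ columns. Hence it is not self-conjugate, which
gives (2).

The $M$-th Kronecker power of the given algorithm expresses $T_Y$ as a sum of
terms indexed by $\{1,\ldots,r\}^M$. The group $H$ permutes the terms as it
permutes the indices, with $\binom{M+r-1}{M}\le4^M$ orbits. Let
$p:Y\to U$ be an $H$-equivariant projection. The map $x\mapsto px|_U$ from
$\End(Y)$ to $\End(U)$ is equivariant. Its tensor cube takes $T_Y$ to $T_U$,
as one sees in a basis adapted to $Y=U\oplus\ker p$. This proves (3).
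\hfill$\square$

\paragraph{5. Weight vectors.}
We now rewrite this decomposition so that each nonscalar factor has a nonzero
weight. For a $KL$-module $X$, let $X'$ be the sum of its weight spaces of
nonzero weight.

\begin{lemma}\label{l:weights}
Let $j\le3$, and let $X_1,\ldots,X_j$ be finite-dimensional $KL$-modules
without one-dimensional constituents. Then
$$ \pi_L(X_1'\ot\ldots\ot X_j')=\pi_L(X_1\ot\ldots\ot X_j). $$
\end{lemma}

{\em Proof.} We may assume that the $X_i$ are irreducible. The statement is
then an equality of ranks of rational matrices, so we may work over
$\mathbb R$, with invariant scalar products.

We use the bound of Fomin and Lulov \cite{FL}: if $\chi$ is an irreducible
character of $S_m$ and $g$ is a product of $m/2$ disjoint transpositions,
then
$$ |\chi(g)|\le(m/2)!\,2^{m/2}\,\big(\chi(1)/m!\big)^{1/2}. $$
Since $\binom{m}{m/2}\ge2^m/\sqrt{2m}$, this gives
$\chi(g)^2\le\sqrt{2m}\,\chi(1)$. If $\chi(1)>1$, then $\chi(1)\ge m-1$, so
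$|\chi(g)|/\chi(1)<1/9$. Therefore
$$ \rho_i:=\dim X_i^E/\dim X_i<1/m+1/9<1/3. $$

Suppose the lemma is false. Then some $L$-invariant unit vector $\xi$ is
orthogonal to $\pi_L(X_1'\ot\ldots\ot X_j')$, and hence to
$X_1'\ot\ldots\ot X_j'$. Let $p_i$ be the operator $\pi_E$ acting in the
$i$-th factor. The $p_i$ are commuting orthogonal projections, and
$\prod(1-p_i)\xi=0$. By Schur's lemma, the average of the $L$-conjugates of
$p_i$ is the scalar $\rho_i$. As $\xi$ is invariant, $(p_i\xi,\xi)=\rho_i$.
The operator inequality $\prod(1-p_i)\ge1-\sum p_i$ now gives
$0\ge1-\sum\rho_i>0$, a contradiction. \hfill$\square$
\medskip

A {\em letter} is a triple $(x^1,x^2,x^3)$ of elements of $\End(U)$ such that
each entry is either $\delta$ or a weight vector of nonzero weight, at most
one entry is $\delta$, and the three weights sum to zero. Put $Q=5^M$, so
that $N=6Q^{16}$.

\begin{prop}\label{pr:letters}
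There is a family of at most $Q$ letters such that
\begin{equation}\label{f:letters}
T_U=d^{-2}\ddd+\sum\pi_H(x^1\ot x^2\ot x^3),
\end{equation}
where the sum runs over the family.
\end{prop}

{\em Proof.} Let $R$ be the space of traceless elements of $\End(U)$. By
Lemma~\ref{l:module}(2), it has no nonzero $A_M$-invariants. In the
decomposition of Lemma~\ref{l:module}(3), split each factor according to
$\End(U)=K\delta\oplus R$ and expand. The terms with three scalar factors add
up to $d^{-2}\ddd$, because $\tr^{\ot3}(T_U)=d$ and $\tr^{\ot3}(\ddd)=d^3$.
The terms with exactly one factor in $R$ are killed by $\pi_H$. There remain
at most $4^{M+1}$ terms, each with two or three factors in $R$.

The $3$-cycles $c_i=(i,i+1,i+2)$ generate $A_M$. The subspace
$\sum_i(1-c_i)R$ is an $A_M$-submodule of $R$, and $A_M$ acts trivially on
the quotient. By complete reducibility this subspace is $R$. So each
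remaining term splits into at most $M^3$ terms in which every nonscalar
factor has the form $(1-c)x$, with $c$ a $3$-cycle depending on the factor.

The $3$-cycles of one term move at most $9$ points. Applying an element of
$H$, which does not change the average, we may assume that they lie in $L$.
Each nonscalar factor then generates an $L$-module of dimension at most $m!$.
This module has no one-dimensional constituents, because $1-c$ annihilates
the trivial and sign modules.

By Lemma~\ref{l:weights}, the $L$-average of the term is a linear combination
of at most $(m!)^3$ averages of products in which the nonscalar factors are
replaced by basis vectors of nonzero weight. Products of nonzero total weight
have zero average and may be dropped. Apply $\pi_H$, and absorb the nonzero
coefficients in nonscalar factors. We obtain (\ref{f:letters}) with at most
$4^{M+1}M^3(m!)^3$ letters, and this is at most $5^M$ for large $k$.
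\hfill$\square$

\paragraph{6. Merging the orbits.}
From now on, letters are the members of this family. Put
$$ V=U^{\ot N},\qquad n=d^N,\qquad G=H\wr S_N. $$
The module $V$ is absolutely irreducible already under $H^N$. The elements of
$H$ that act on $U$ as scalars form a normal subgroup not containing $A_M$,
so this subgroup is trivial. An element of $G$ that permutes the factors
nontrivially also permutes the corresponding subalgebras of $\End(V)$. Hence
$G$ is a subgroup of $GL(V)$ without nontrivial scalars.

We label the $N$ factors by {\em positions} $(s,\nu)$, where $s\in S_3$ and
$1\le\nu\le Q^{16}$. Weights in $\End(V)$ are taken with respect to $E^N$, so
they lie in $\wh E^N$. The operator $\pi_G$ kills any product of three weight
vectors whose total weight is nonzero.

Choose independent two-dimensional subspaces $B_s\subset\wh E$, $s\in S_3$.
Their sum $B$ has codimension $2$. Let $D\subset\wh E^N$ be the space of
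vectors whose coordinate at each position $(s,\nu)$ lies in $B_s$.

\begin{prop}\label{pr:merge}
For every nonzero $\theta\in K$ there are $b_1,b_2,b_3\in\End(V)$, each a sum
of weight vectors with weights in $D\setminus\{0\}$, such that
$$ \pi_G\big((\delta+b_1)\ot(\delta+b_2)\ot(\delta+b_3)\big)
=\ddd+\theta\,(T_V-n^{-2}\ddd). $$
\end{prop}

{\em Proof.} A {\em word} $w$ is a multiset of letters of size
$1\le|w|\le N$. To {\em realize} $w$, put its letters in distinct positions,
conjugate each of them by some element of $H$, and put
$(\delta,\delta,\delta)$ in the other positions. Taking the tensor product
over the positions gives three matrices $x_w^1,x_w^2,x_w^3\in\End(V)$. Put
$t_w=x_w^1\ot x_w^2\ot x_w^3$. The average $\pi_G(t_w)$ does not depend on
the realization. Take the $N$-th Kronecker power of (\ref{f:letters}) and
apply $\pi_G$. This gives
\begin{equation}\label{f:words}
T_V=n^{-2}\ddd+\sum_w\gamma_w\,\pi_G(t_w)
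\end{equation}
with positive rational $\gamma_w$. We shall choose one realization of each
word and build $b_i$ from the matrices $x_w^i$.

\smallskip
{\em Step 1. Shared factors.} Let $w^i$ be the submultiset of $w$ formed by
the letters whose $i$-th entry is not $\delta$. Call the index $i$ {\em thin}
for $w$ if $|w^i|<|w|/2$. A letter has at most one entry $\delta$, so a word
has at most one thin index. Put $w^-=w^i$ if $i$ is thin, and
$w^-=\emptyset$ if there is no thin index. Thus $|w^-|<|w|/2$. The letters of
$w\setminus w^-$ are called {\em fresh}.

A {\em piece} of $w$ is a pair $(w,i)$ with $i$ not thin. For every piece
$(w,i)$, at least $|w|/2$ fresh letters have $i$-th entry different from
$\delta$. This is clear if $w$ has no thin index. If $i'$ is thin, there are
more than $|w|/2$ fresh letters, and each has its only $\delta$ in the place
$i'$.

Our realization of $w$ will extend that of $w^-$. So for a thin index $i$ we
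have $x_w^i=\delta$ if $w^-=\emptyset$, and $x_w^i=x_{w^-}^i$ otherwise. In
the latter case $(w^-,i)$ is a piece, since $(w^-)^i=w^-$.

\smallskip
{\em Step 2. Random realizations.} We proceed by induction on $|w|$, making
independent choices for different words. Keep the realization of $w^-$, and
place the fresh letters in distinct free positions uniformly at random.
Conjugate a fresh letter placed at $(s,\nu)$ by an element chosen uniformly
among those elements of $N_L(E)$ that carry its three weights into $B_s$.
Such elements exist, because these weights span a space of dimension at most
$2$. The stabilizer of $B_s$ in $N_L(E)$ is transitive on
$B_s\setminus\{0\}$. So each nonzero weight of the letter becomes uniformly
distributed on this three-element set.

By the weight of a piece $(w,i)$ we mean the weight of $x_w^i$. It lies in
$D\setminus\{0\}$. We claim that, with positive probability,
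\begin{quote}
$(\ast)$ \ no two or three pieces of pairwise different words have weights
summing to zero.
\end{quote}

Fix such a set of pieces, and let $(w,i)$ be a member with $l=|w|$ maximal.
Condition on the realizations of all other words of size at most $l$. The
choices for the fresh letters of $w$ remain uniform. The sum is zero only if
the weight of $(w,i)$ takes one prescribed value.

Let $f\ge l/2$ be the number of fresh letters whose $i$-th entry is not
$\delta$, and let $N'=N-|w^-|\ge N/2$ be the number of free positions. On the
free positions, the support of the weight is a uniformly random $f$-element
set. Given this set, the $f$ coordinates are independent, and each is uniform
on three values. So the probability of a zero sum is at most
$$ 3^{-f}\binom{N'}{f}^{-1}. $$

If $l\le Q^2$, then $\binom{N'}{f}\ge(N'/f)^f\ge Q^{14f}\ge Q^{7l}$. The words
of size at most $l$ have at most $3(Q+1)^l\le Q^{2l}$ pieces, so there are at
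most $Q^{6l}$ sets with this value of $l$. If $l>Q^2$, the probability is at
most $3^{-Q^2/2}$, and the total number of pieces is at most $3(N+1)^Q$.
Hence $(\ast)$ fails with probability at most
$$ \sum_{l\ge1}Q^{-l}+27\,(6Q^{16}+1)^{3Q}\,3^{-Q^2/2}. $$
This is less than $1$ for large $k$. Fix realizations satisfying $(\ast)$.

\smallskip
{\em Step 3. The coefficients.} We assign a nonzero scalar $\xi_{w,i}$ to
each piece. For a thin index $i$ put $\xi_{w,i}=\xi_{w^-,i}$, where
$\xi_{\emptyset,i}=1$. Every word has at least two pieces, so by induction on
$|w|$ we can arrange that $\xi_{w,1}\xi_{w,2}\xi_{w,3}=\theta\gamma_w$. Put
$$ b_i=\sum_{w:\ (w,i)\ \text{is a piece}}\xi_{w,i}\,x_w^i . $$
By $(\ast)$, the summands of $\delta+b_i$ have pairwise different weights. By
Step 1, $\xi_{w,i}x_w^i$ is one of these summands for every word $w$, even if
$i$ is thin.

Expand $(\delta+b_1)\ot(\delta+b_2)\ot(\delta+b_3)$, and consider a term of
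total weight zero other than $\ddd$. It involves at least two pieces. By
$(\ast)$, two of them belong to the same word $w$. The remaining factor, in
the place $i$ say, then has the same weight as $x_w^i$, because $t_w$ has
total weight zero. So this factor is $\xi_{w,i}x_w^i$, and the term is
$\theta\gamma_wt_w$. Conversely, every word gives exactly one such term.
Different words give different terms, since at least two of the three factors
come from pieces of the word. It remains to apply $\pi_G$ and use
(\ref{f:words}). \hfill$\square$

\paragraph{7. Symmetries that permute the factors.}
Fix a rational form of $U$ and an $H$-invariant positive definite scalar
product on it. Let $*$ be the adjoint with respect to the product form on
$V$. It commutes with the action of $G$, and so preserves weights.

For $s\in S_3$ let $\iota(s)\in G$ be the permutation
$(s',\nu)\mapsto(ss',\nu)$ of the positions. Let $\hat s$ be the action of
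$s$ defined in \S1, followed by conjugation by $\iota(s)$. This is again an
action of $S_3$ on triples and on tensors.

We shall symmetrize $(b_1,b_2,b_3)$ under this action. To exclude unwanted
automorphisms, we shall also add a triple that does not affect the average.
The next two lemmas construct it. We call a family of operators {\em rigid}
if only scalars commute with all of them. For rational matrices this is a
rank condition, so it does not depend on the field. Let
$C_0=B,C_1,C_2,C_3$ be the cosets of $B$ in $\wh E$.

\begin{lemma}\label{l:local}
There is a rigid pair of rational self-adjoint operators
$v_1,v_2\in\End(U)$ such that all weights occurring in $v_1$ lie in $C_1$,
and all weights occurring in $v_2$ lie in $C_2\cup C_3$.
\end{lemma}

{\em Proof.} The self-adjoint pairs with these weights form a linear space
defined over $\mathbb Q$, and rigidity is an open condition. So it suffices
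to find a real pair.

Let $U_j$ be the sum of the weight spaces of $U$ with weights in $C_j$. These
subspaces are mutually orthogonal. All nonzero weights have the same
multiplicity $\mu$ in $U$, since $N_L(E)$ permutes them transitively. From
$d=\dim U^E+(m-1)\mu$ and Lemma~\ref{l:module}(1) we get $\dim U^E<5\mu$.
Hence $U_1$, $U_2$, $U_3$ have dimension $h=m\mu/4$, and
$\dim U_0=h-\mu+\dim U^E$ lies strictly between $0$ and $2h$.

Choose maps $U_0\to U_1$ and $U_2\to U_3$ of maximal rank such that all their
nonzero singular values, taken together, are distinct. Let $v_1$ be the sum
of these maps and their adjoints. Its nonzero eigenvalues are simple. The
corresponding orthonormal eigenvectors form a nonempty system $\{x_i\}$ in
$U_0\oplus U_1$ and a basis $\{y_j\}$ of $U_2\oplus U_3$. The kernel $Z$ of
$v_1$ lies in $U_0\oplus U_1$ and has dimension less than $h$.

Choose a map $U_0\oplus U_1\to U_2\oplus U_3$ that sends every $x_i$ to
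$\sum_jy_j$ and is injective on $Z$. Let $v_2$ be the sum of this map and its
adjoint. The weights of $v_1$ and $v_2$ are as required.

Let $P$ commute with both. Then $P$ preserves $Z$, and all $x_i$ and $y_j$
are eigenvectors of $P$. The equalities $v_2x_i=\sum_jy_j$ show that they
have a common eigenvalue $\lambda$. For $z\in Z$ we have
$v_2(P-\lambda)z=(P-\lambda)v_2z=0$, so $Pz=\lambda z$. Thus $P$ is scalar.
\hfill$\square$
\medskip

Write $v^{(s,\nu)}$ for the operator on $V$ that acts as $v$ at the position
$(s,\nu)$ and as the identity elsewhere. For $i=1,2,3$, $j=1,2$ and rational
numbers $\lambda_{j\nu}$ put
$$ y_{ij\nu}=\sum_{s:\ s(j)=i}v_j^{(s,\nu)},\qquad
u_i=\sum_{j,\nu}\lambda_{j\nu}\,y_{ij\nu}. $$
These operators are self-adjoint, and $\iota(s)$ takes $u_i$ to $u_{s(i)}$.
So the triple $(u_1,u_2,u_3)$ is fixed by every $\hat s$.

\begin{lemma}\label{l:global}
For suitable $\lambda_{j\nu}$ the triple $(u_1,u_2,u_3)$ is rigid.
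\end{lemma}

{\em Proof.} We work over $\mathbb C$. For fixed $i$, the operators
$y_{ij\nu}$ are diagonalizable and act at disjoint sets of positions, so they
commute. Choose the rational vector $(\lambda_{j\nu})$ outside finitely many
hyperplanes, so that each $u_i$ has different eigenvalues on different joint
eigenspaces of these operators. Then $y_{ij\nu}$ is a polynomial in $u_i$.

Fix a position $(s,\nu)$. It is the only position at which both
$y_{s(1),1,\nu}$ and $y_{s(2),2,\nu}$ act. So any iterated commutator of
these two operators, of length at least two, equals the same commutator of
$v_1^{(s,\nu)}$ and $v_2^{(s,\nu)}$.

Let $\mathfrak g$ be the Lie algebra generated by $v_1$ and $v_2$. These
operators are traceless, since their weights are nonzero. They act
irreducibly, since they are Hermitian and form a rigid pair. An irreducible
complex Lie algebra of traceless matrices is semisimple \cite[\S19.1]{Hum},
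so $\mathfrak g=[\mathfrak g,\mathfrak g]$. Therefore the associative algebra
generated by $\delta,u_1,u_2,u_3$ contains $v_1^{(s,\nu)}$ and
$v_2^{(s,\nu)}$. By Burnside's theorem it contains the copy of $\End(U)$ at
each position, so it is $\End(V)$. \hfill$\square$

\begin{prop}\label{pr:seed}
There is a rigid triple $(a_1,a_2,a_3)$ in $\End(V)$, fixed by every
$\hat s$, such that
$$ T_V=\ddd+(n^{-2}-1)\,\pi_G(a_1\ot a_2\ot a_3). $$
\end{prop}

{\em Proof.} Apply Proposition~\ref{pr:merge} with
$6\theta=(n^{-2}-1)^{-1}$, take $u_1,u_2,u_3$ from Lemma~\ref{l:global}, and
put
$$ (a_1,a_2,a_3)=(\delta,\delta,\delta)+\sum_{s\in S_3}\hat s(b_1,b_2,b_3)
+\zeta\,(u_1,u_2,u_3),\qquad\zeta\in K. $$
This triple is fixed by every $\hat s$. It is rigid if and only if the linear
map $P\mapsto([P,a_i])_{i=1,2,3}$ has rank $n^2-1$. By Lemma~\ref{l:global},
some minor of order $n^2-1$ of this map is a polynomial in $\zeta$ with
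nonzero coefficient of $\zeta^{n^2-1}$. Choose $\zeta$ that is not a root.

Expand $a_1\ot a_2\ot a_3$, and first consider a term that contains a factor
$v_j^{(s,\nu)}$. We examine its weights at the position $(s,\nu)$, modulo
$B$. Only the factors $v_1^{(s,\nu)}$ and $v_2^{(s,\nu)}$ contribute. Each
occurs at most once, because $v_j^{(s,\nu)}$ appears only in $u_{s(j)}$. So
these weights lie in $C_1$, in $C_2\cup C_3$, or in
$C_1+(C_2\cup C_3)=C_2\cup C_3$. They are nonzero, and $\pi_G$ kills the term.

Next, the weights occurring in the entries of $\hat s(b_1,b_2,b_3)$ lie in
$\iota(s)D\setminus\{0\}$. The six subspaces $\iota(s)D$ are independent,
since the component of $\iota(s)D$ at $(s',\nu)$ is $B_{s^{-1}s'}$. If a term
involves at least two different values of $s$, one of them occurs in exactly
one factor. Then all weights of the term are nonzero, and $\pi_G$ kills it.

The remaining terms add up to
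$$ \ddd+\sum_{s\in S_3}\hat s\big((\delta+b_1)\ot(\delta+b_2)\ot(\delta+b_3)
-\ddd\big). $$
We have $\pi_G\hat s=s\pi_G$, and $\Sigma$ fixes $T_V$ and $\ddd$. Therefore
$$ \pi_G(a_1\ot a_2\ot a_3)=\ddd+6\theta\,(T_V-n^{-2}\ddd). $$
After multiplication by $n^{-2}-1$, the right side becomes $T_V-\ddd$.
\hfill$\square$

\paragraph{8. The full automorphism groups.}
In the following criterion $V$ and $G$ are arbitrary. As in
\cite{Bur14,BILR}, the argument begins by finding a term that all
automorphisms fix.

\begin{prop}\label{pr:full}
Let $\dim V=n\ge2$, and let $G\le GL(V)$ be a finite absolutely irreducible
group without nontrivial scalars. Let $\Sigma$ be defined by an involution
commuting with the action of $G$. Suppose that $t=a_1\ot a_2\ot a_3$, where
$(a_1,a_2,a_3)$ is rigid, and that
$$ T_V=\ddd+\sum_{g\in G}gt,\qquad \Sigma t\subseteq Gt. $$
Then $\cA=\{\ddd\}\cup Gt$ is an algorithm of Strassen type with group $G$.
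\end{prop}

{\em Proof.} Applying $\tr^{\ot3}$, we get $n=n^3+|G|\prod_i\tr(a_i)$. So all
$\tr(a_i)$ are nonzero. If $P\in GL(V)$ fixes $t$, then each $Pa_iP^{-1}$ is
proportional to $a_i$. Comparing traces gives $Pa_iP^{-1}=a_i$, so $P$ is
scalar. In particular, the orbit $Gt$ is regular and does not contain $\ddd$.
Thus $\cA$ is an algorithm. The groups $G$ and $\Sigma$ preserve $\cA$ and
commute. They intersect trivially, because $\Sigma$ permutes the three
factors faithfully.

Let $\fe\in\Aut(\cA)$. After multiplying by an element of $\Sigma$, we may
assume that $\fe$ has the form (\ref{f:sandwich}). Then $\fe$ preserves the
linear function $\ell(x\ot y\ot z)=\tr(xyz)$. We have $\ell(T_V)=n^3$ and
$\ell(\ddd)=n$, so $\ell(gt)=(n^3-n)/|G|$ for all $g\in G$. This rational
number is less than $n$, since absolute irreducibility gives $|G|\ge n^2$.

Hence $\fe$ fixes $\ddd$. So $P_1$, $P_2$, $P_3$ are proportional, and $\fe$
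is a simultaneous conjugation. After multiplying by an element of $G$, we may
assume that $\fe$ fixes $t$. By the first paragraph, $\fe=1$.
\hfill$\square$
\medskip

{\em Proof of Theorem~\ref{th:main}.} Take the triple of
Proposition~\ref{pr:seed}. Put $\kappa=(n^{-2}-1)/|G|$ and
$t=\kappa a_1\ot a_2\ot a_3$. Since $\hat st=t$, we have
$st=\iota(s)^{-1}t\in Gt$. By Proposition~\ref{pr:full},
$\cA=\{\ddd\}\cup Gt$ is of Strassen type with group $G=S_M\wr S_N$. For
$\sigma=\iota((123))$, the invariance of the triple gives
$a_2=\sigma a_1\sigma^{-1}$ and $a_3=\sigma a_2\sigma^{-1}$. So $\cA$ has the
form (\ref{f:ansatz}).

As $N\le5^{17M}$, we have
$$ |\cA|=(M!)^NN!+1\le(M^MN)^N\le(5^{17}M)^{MN},\qquad n=d^N\ge(k/5)^{MN}. $$
This gives the stated bound on the exponent.

Finally, let $\tau>\omega$, and choose an algorithm of exponent
$\tau'<\tau$. Its Kronecker powers give arbitrarily large $k$ with
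$r=k^{\tau'}$, and along them our bound tends to $\tau'$. So for infinitely
many $n$ there are algorithms of Strassen type of length at most $n^\tau$. No
algorithm has exponent below $\omega$, so the infimum is $\omega$.
\hfill$\square$
\medskip

{\em Proof of Theorem~\ref{th:powers}.} Define $\Sigma$ by the $j$-th tensor
power of the adjugate involution. By \cite{Bur14},
$(G_0\wr S_j)\times\Sigma$ is a subgroup of $\Aut(\cS^{\ot j})$. It remains
to show that an automorphism $\fe$ of the form (\ref{f:sandwich}) lies in
$G_0\wr S_j$.

A term of $\cS^{\ot j}$ is a Kronecker product of $j$ terms of $\cS$. If
exactly $q$ of these differ from $\ddd$, its three matrices have rank
$2^{j-q}$. So $\fe$ preserves $q$. In particular, it fixes $\ddd$ and is
therefore conjugation by some $P$.

The three matrices of $t_0$ generate the algebra $M_2(K)$. Hence the three
matrices of a term with $q=1$ generate one of the $j$ factors of
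$M_2(K)^{\ot j}$, and $P$ permutes these subalgebras. After multiplying by an
element of $S_j$, we may assume that $P$ normalizes each of them. On each it
induces an inner automorphism of $M_2(K)$ that preserves $\cS$. By
\cite{Bur14}, this automorphism belongs to $G_0$. The $j$ subalgebras
generate the whole matrix algebra, so $\fe\in G_0^j$. \hfill$\square$

\paragraph{9. Additional symmetries.}
It remains to prove Theorem~\ref{th:ext}. Number the factors of
$(V\ot V^*)^{\ot3}$ from $1$ to $6$. As observed in \cite{Bur14}, the tensors
$\ddd$ and $T_V$ are products of three identity tensors, placed according to
the partitions
$$ \cP=\{\{1,2\},\{3,4\},\{5,6\}\}\quad\text{and}\quad
\cP'=\{\{2,3\},\{4,5\},\{6,1\}\} $$
respectively. For $J\subseteq\{1,\ldots,6\}$, let $\rk_J$ be the rank of a
tensor regarded as a matrix, with the factors in $J$ on one side and the
others on the other. Then $\rk_J(\ddd)=n^c$, where $c$ is the number of pairs
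in $\cP$ that have exactly one element in $J$. The same holds for $T_V$ and
$\cP'$. Every element of $\cA$ has $\rk_J=1$ for all $J\in\cP$.
\medskip

{\em Proof of Theorem~\ref{th:ext}.} Let $\fe$ be an automorphism of $\wt\cA$
outside $\Aut(\cA)$. Suppose that its permutation of the six factors
preserves $\cP$. Then $\fe$ is a Segre automorphism of $\End(V)^{\ot3}$. It
fixes $-T_V$, the only element of $\wt\cA$ that is not decomposable in this
threefold product. So $\fe\in\Aut(\cA)$, a contradiction.

Thus $\cP$ is not preserved. It follows that neither $\fe(\ddd)$ nor
$\fe^{-1}(\ddd)$ lies in $\cA$, so both equal $-T_V$. Hence $\fe$ takes $\cP$
to $\cP'$ and permutes the set $\cA_0=\cA\setminus\{\ddd\}$. So every
$x\ot y\ot z\in\cA_0$ has $\rk_J=1$ for all $J\in\cP'$. These three ranks are
$\rk(x)\rk(y)$, $\rk(y)\rk(z)$ and $\rk(z)\rk(x)$. Therefore the elements of
$\cA_0$ are decomposable in the sixfold product.

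Now take $J=\{1,2,4\}$. We have $\rk_J(T_V)=n^3$ and $\rk_J(\ddd)=n$, while
each element of $\cA_0$ has $\rk_J=1$. So $n^3\le n+|\cA_0|$, that is,
$|\cA|\ge n^3-n+1$. For $n=2$ this bound is $7$. For $n\ge3$ it exceeds
$\frac89n^3$, whereas $n^{\log_27}\le\frac78n^3$. \hfill$\square$
\medskip

The last step also shows that (\ref{f:ansatz}) with $a$ of rank one forces
$|G|\ge n^3-n$. So matrices of higher rank are necessary in
Theorem~\ref{th:main}.

\end{document}
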